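# Solution existence and feasibility in robust polynomial optimization are equivalent under randomized polynomial-time reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard it is to decide whether a robust optimization problem given by integer polynomials has a global optimal solution. We assume no convexity, no constraint qualification and no boundedness of the feasible set. The answer can depend on exponentially many digits of the optimal value, so bisection does not reduce the question efficiently to feasibility. We give a zero-error randomized algorithm that decides it in expected polynomial time with an oracle for robust feasibility. We also show that the question is hard for $\mathsf P^{\exists\forall\mathbb R}$, the class of problems decidable in deterministic polynomial time with that oracle. For two-stage adjustable problems, with an oracle for two-stage feasibility, the reduction is deterministic, and solution existence is complete for $\mathsf P^{\exists\forall\exists\mathbb R}$. The proof approximates the optimal value by a finite set of tangency values, and then searches this set with a potential that counts nearly shattered sets.

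**Keywords** Robust optimization · Solution existence · Tangency variety · Polynomial optimization · Theory of the reals · Computational complexity

## 1 Introduction

A feasible optimization problem that is bounded from below need not attain its infimum. Since the theorem of Frank and Wolfe [10], much work has gone into conditions that exclude this behavior. In robust optimization [3] it occurs even for data that are linear in the decision variable.

We consider the robust problem

$$\min_{x\in\mathbb R^n}\Big\{\max_{\tau\in\mathcal T}f(x,\tau)\ \Big|\ x\in\Omega,\ h_i(x,u_i)\le0\ \ \forall u_i\in\mathcal V_i,\ i=1,\dots,m\Big\}\tag{P}$$

and the two-stage adjustable problem [4]

$$\min_{x\in\mathbb R^n}\big\{f(x)\ \big|\ x\in\Omega,\ \ \forall u\in\mathcal V\ \exists v\in\mathbb R^{n'}:\ h_i(x,u,v)\le0,\ i=1,\dots,m\big\}.\tag{AP}$$

All functions are integer polynomials, with coefficients written in binary and exponents in unary. The sets $\Omega,\mathcal T,\mathcal V_i,\mathcal V$ are given by finitely many nonstrict polynomial inequalities. The uncertainty sets $\mathcal T,\mathcal V_i,\mathcal V$ are nonempty and compact.

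Chuong and Jeyakumar [7] proved attainment for well-posed robust SOS-convex programs that are bounded from below. Hung, Chuong and Anh [14] treated (P) with nonsmooth data. They extended the tangency variety of [13] to robust problems and, under a constraint qualification, characterized solution existence by inclusions between sets of asymptotic and critical values. They also asked for procedures that verify such criteria.

For polynomial problems without uncertainty, Ahmadi and Zhang [1] showed that testing attainment is strongly NP-hard, and exponential-time algorithms are known [2, 12]. Solution existence for (P) is expressed by a real sentence with prefix $\exists\forall\exists$. It therefore lies in PSPACE [2] and, by a recent preprint [17], in the counting hierarchy; see also [18]. Feasibility of (P) lies one quantifier lower, in the class $\exists\forall\mathbb R$ studied in [9, 22]. Related complexity results for robust linear and bilevel programs appear in [6, 20].

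Our question is how much harder solution existence is than feasibility. In linear and combinatorial optimization, bisection reduces optimization to feasibility. Here two competing local infima may agree to exponentially many digits, and existence depends on which is smaller. Bisection then needs exponentially many tests. To our knowledge, no polynomial reduction was known. We prove the following (Theorem 5.3).

- Solution existence for (P) is decided by a zero-error randomized algorithm in expected polynomial time, using feasibility tests for problems of the form (P). It is also hard for $\mathsf P^{\exists\forall\mathbb R}$. This determines its complexity up to the use of random bits.
- Solution existence for (AP) reduces in deterministic polynomial time to feasibility of (AP). It is complete for $\mathsf P^{\exists\forall\exists\mathbb R}$.
- Without uncertainty, solution existence is hard for $\mathsf P^{\exists\mathbb R}$. We do not obtain a matching upper bound in this case.

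The reductions also compare the optimal values of two problems exactly.

The main new step is a search procedure for a finite set of reals whose elements cannot be listed or written down. Several tools are borrowed. The compactification in Lemma 3.1 follows an idea of Schaefer and Štefankovič [22]. Passing to finitely many critical values is the classical critical point method [2]. Our potential is a weighted variant of Pajor's count of shattered sets [19]. The hashing arguments come from [11, 23, 24], and the hardness proof follows Krentel [16].

Section 2 collects the tools. Section 3 constructs the tangency values, and Section 4 gives the search procedure. Section 5 proves the results on solution existence. Section 6 states what remains open.

## 2 Preliminaries

Formulas are first-order formulas over $\mathbb R$ with integer constants, in prenex form. A $\Sigma_k$ formula has at most $k$ alternating quantifier blocks, beginning with an existential one. A $\Pi_k$ formula is the negation of a $\Sigma_k$ formula. The level $k$ is always fixed. Conjunctions, disjunctions and existential quantifications of $\Sigma_k$ formulas are again $\Sigma_k$ after renaming variables.

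The class $\Sigma_k\mathbb R$ consists of the languages that reduce in polynomial time to the truth of $\Sigma_k$ sentences. For $k=1,2,3$ it is written $\exists\mathbb R$, $\exists\forall\mathbb R$, $\exists\forall\exists\mathbb R$. A *$\Sigma_k$ oracle* decides $\Sigma_k$ sentences. With this oracle, $\mathsf P^{\Sigma_k\mathbb R}$ denotes deterministic polynomial time, and $\mathsf{ZPP}^{\Sigma_k\mathbb R}$ denotes expected polynomial time with no error.

By repeated squaring, the number $2^e$, $e\in\mathbb Z$, has a $\Sigma_1$ definition of length polynomial in the bit length of $e$. We say that a set has a *short definition* if it is defined by a formula of polynomial length with a bounded number of blocks.

**Lemma 2.1** (See [2, Theorem 14.16]) *For every bound on the number of blocks there is an integer $c$ such that the following hold for each formula of length $s\ge2$, with $N:=2^{s^c}$.*

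(i) *The formula is equivalent to a quantifier-free formula with at most $N$ integer polynomials, each of degree at most $N$ and with coefficients of at most $N$ bits.*

(ii) *If the formula defines a subset of $\mathbb R$, this subset has at most $N$ boundary points. They lie in $[-2^N,2^N]$, and distinct ones differ by at least $2^{-N}$.*

Part (ii) follows from (i), after enlarging $c$, by the Cauchy and Mahler root bounds. In particular, if the subset contains all sufficiently large numbers, then it contains $2^{2N}$.

Every quantifier-free formula $\varphi(z)$ can be rewritten in polynomial time as

$$\exists x:\ p(z,x)=0,\qquad \deg p\le4;\tag{2.1}$$

see [22, Lemma 1.6]. This gives the following standard fact.

**Lemma 2.2** *Suppose that a Boolean circuit maps each $b\in\{0,1\}^l$ to a $\Sigma_k$ formula $\Phi_b(z)$. From the circuit one can compute in polynomial time a $\Sigma_k$ formula in $(b,z)$ expressing "$b\in\{0,1\}^l$ and $\Phi_b(z)$".*

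**Proof** By (2.1), we may replace the matrix of $\Phi_b$ by $p_b=0$ if the last block is existential, and by $p_b\ne0$ otherwise. After padding, the quantifier prefix does not depend on $b$. The quartic $p_b$ has polynomially many coefficients, whose bits are computed from $b$ by a Boolean circuit. The gate values of that circuit are determined by polynomial equations, and we add them to the first block. ∎

In particular, a $\Sigma_k$ oracle finds, one bit at a time, a string $b$ for which a sentence $\Phi_b$ is true, if there is one. We call this *prefix search*.

Let $X\subset\{0,1\}^\ell$, and let $g=(g_1,\dots,g_T)$ be affine maps $\mathbb F_2^\ell\to\mathbb F_2^j$. We say that $g$ *hits* $X$ if $0\in g_i(X)$ for more than $T/2$ indices $i$. We say that $g$ *isolates* $X$ if for each $z\in X$ there is $i$ such that $g_i(z')\neq g_i(z)$ for all $z'\in X\setminus\{z\}$.

**Lemma 2.3** (See [11, 23]) *Let $g_1,\dots,g_T$ be independent and uniformly random.*

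(i) *If $|X|\ge4\cdot2^j$, then $g$ hits $X$ with probability at least $1-\exp(-T/8)$. If $|X|\le2^j/4$, it does so with probability at most $\exp(-T/8)$.*

(ii) *If $|X|\le2^{j-1}$, then $g$ isolates $X$ with probability at least $1-2^{\ell-T}$. If some $g$ isolates $X$, then $|X|\le T2^j$.*

**Proof** The values of one random affine map are pairwise independent. In (i), the probability that $0\in g_i(X)$ is at least $3/4$ in the first case, by Chebyshev's inequality, and at most $1/4$ in the second. Now apply Hoeffding's inequality.

In (ii), a fixed $z$ collides with another element under $g_i$ with probability at most $1/2$, and a union bound gives the first claim. If $g$ isolates $X$, each $z\in X$ is determined by some pair $(i,g_i(z))$. ∎

Finally, $\partial^C V(z)$ denotes the Clarke subdifferential of a locally Lipschitz function $V$. It is the convex hull of the limits of gradients at points of differentiability converging to $z$. The map $\partial^CV$ is locally bounded, has closed graph, and satisfies $\partial^C(-V)=-\partial^CV$; see [8, Chapter 2].

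## 3 Tangency values in robust optimization

In this section we approximate an optimal value by a finite set that has an existential definition. The first step replaces all inner constraints by spheres.

**Definition 3.1** A *game with $l$ moves* is a function

$$V(z)=\operatorname*{opt}_{\|y^1\|=1}\cdots\operatorname*{opt}_{\|y^l\|=1}G(z,y^1,\dots,y^l),$$

where each opt is min or max. The *payoff* $G$ is an integer polynomial given by a division-free arithmetic circuit.

Games are locally Lipschitz. When the number of moves is bounded, their graphs have short definitions.

**Lemma 3.1** *From a $\Sigma_k$ formula $\Theta(z)$ one can compute in polynomial time a game $V(z,x)$ with $k-1$ alternating moves, beginning with max, such that*

$$\Theta(z)\iff\exists x:\ V(z,x)\le0.$$

**Proof** For $k=1$, take $V=p^2$ with $p$ from (2.1).

Let $k\ge2$. Write $\Theta(z)$ as $\exists x'\,\neg\Theta_1(z')$, where $z'=(z,x')$ and $\Theta_1$ is $\Sigma_{k-1}$. By induction there is a game $V_1$, with payoff $G_1$, such that $\neg\Theta_1(z')$ is equivalent to

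$$V_1(z',y)>0\quad\text{for all }y.\tag{3.1}$$

Put $\mu(R):=\min_{\|y\|\le R}V_1(z',y)$. Apply Lemma 2.1(i) to the graph of $\mu$, with $z'$ among the free variables. The resulting degree bound $N$ does not depend on $z'$.

Fix $z'$ satisfying (3.1). Then $\mu$ is positive and nonincreasing. Its graph has empty interior, so some nonzero real polynomial $P$ of degree at most $N$ satisfies $P(R,\mu(R))=0$ for all large $R$. After dividing by a power of the second variable, we may assume $P(\cdot,0)\not\equiv0$. For suitable $c_1,c_2>0$ and all large $R$,

$$c_1\le|P(R,0)|=|P(R,0)-P(R,\mu(R))|\le c_2R^N\mu(R).$$

Hence there is $\varepsilon>0$, depending on $z'$, such that

$$V_1(z',y)\ge\varepsilon(1+\|y\|^2)^{-N}\quad\text{for all }y.\tag{3.2}$$

Let $\Delta$ be the least even integer exceeding the formal degree of $G_1$ in $y$. Put $\widetilde G:=y_0^\Delta G_1(z',y/y_0,\cdot)$. This polynomial has a circuit of polynomial size: homogenize gate by gate, computing powers of $y_0$ by repeated squaring. The corresponding game $\widetilde V$ equals $y_0^\Delta V_1(z',y/y_0)$ for $y_0\neq0$, and vanishes for $y_0=0$.

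Let $\kappa$ be the least power of two with $\kappa\ge\Delta+2N$, and define

$$V(z,x',c):=\max_{\|(y_0,y)\|=1}\big[y_0^\kappa-c^2\,\widetilde V(z',y_0,y)\big].\tag{3.3}$$

Multiplication by $-c^2$ exchanges the inner minima and maxima, so $V$ is a game of the required form.

If $V\le0$, then $\widetilde V>0$ at all points of the sphere with $y_0\ne0$, which gives (3.1). Conversely, assume (3.1). At these points $1+\|y/y_0\|^2=y_0^{-2}$, so (3.2) gives $\widetilde V\ge\varepsilon y_0^\kappa$ on the sphere. Thus $V\le0$ for $c^2=1/\varepsilon$. ∎

**Remark 3.1** For $k\le3$, the condition $V\le0$ is a constraint system of bounded degree in one of our models.

(i) For $k=1$, one variable per gate turns it into quadratic constraints without uncertainty.

(ii) For $k=2$, the function $\widetilde V=y_0^\Delta p(z',y/y_0)^2$ is a polynomial of bounded degree. Replace $y_0^\kappa$ in (3.3) by the last of new uncertain parameters $u_1=y_0^2$, $u_{i+1}=u_i^2$. We obtain one robust constraint as in (P), with a nonempty compact uncertainty set.

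(iii) For $k=3$, take the first move as the uncertain parameter, and the second move together with the gate values as the recourse. We obtain constraints as in (AP).

Thus a $\Sigma_2$ query is a feasibility test for (P), and a $\Sigma_3$ query is a feasibility test for (AP). This is a form of the completeness results in [22].

**Theorem 3.1** *Given a game with a bounded number of moves and no free variables, one can compute in polynomial time a $\Sigma_1$ formula defining a finite set $K\subset\mathbb R$ that contains the value of the game.*

**Proof** Let $\mathcal M$ be a product of unit spheres. We say that a polynomial $L(z,w)$ *generates* $V(z)$ if, for every $z$ and every $\xi\in\partial^CV(z)$, there is a critical point $w$ of $L(z,\cdot)|_{\mathcal M}$ with

$$L(z,w)=V(z),\qquad\nabla_zL(z,w)=\xi.$$

A polynomial generates itself, with $\mathcal M$ a point. If $L$ generates $V$, then $-L$ generates $-V$. To build a generator for every game, it therefore suffices to treat one maximization.

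Suppose that $L(z,y,w)$ generates $V_1(z,y)$, where $z\in\mathbb R^n$, and let $V(z)=\max_{\|y\|=1}V_1(z,y)$. Put

$$\Xi(z):=\{\xi\mid(\xi,\lambda y)\in\partial^CV_1(z,y)\text{ for some maximizer }y\text{ and some }\lambda\in\mathbb R\}.$$

The map $\Xi$ has closed graph, because the sphere is compact and $\partial^CV_1$ is locally bounded with closed graph.

Let $V$ be differentiable at $z$. Near $z$ there is a $C^1$ function $\phi\ge V$ with $\phi(z)=V(z)$ and $\nabla\phi(z)=\nabla V(z)$ [21, Proposition 8.5]. For any maximizer $y$, the point $(z,y)$ locally maximizes $V_1-\phi$ subject to $\|y\|=1$. The Lagrange multiplier rule gives $\nabla V(z)\in\Xi(z)$. Consequently, $\partial^CV(z)\subset\operatorname{co}\Xi(z)$ at every $z$.

By Carathéodory's theorem, each $\xi\in\partial^CV(z)$ has the form $\sum_{j=0}^n\sigma_j^2\xi_j$, where $\|\sigma\|=1$ and $(\xi_j,\lambda_jy_j)\in\partial^CV_1(z,y_j)$ for maximizers $y_j$. Choose $w_j$ for these subgradients by the generating property of $L$. Consider

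$$L'(z;\sigma,y_0,w_0,\dots,y_n,w_n):=\sum_{j=0}^n\sigma_j^2L(z,y_j,w_j).\tag{3.4}$$

At the chosen point, $L'=V(z)$ and $\nabla_zL'=\xi$. Moreover, $\nabla_\sigma L'=2V(z)\sigma$, $\nabla_{y_j}L'=\sigma_j^2\lambda_jy_j$, and $L'$ is critical in each $w_j$. Thus $L'$ generates $V$. The argument also covers $n=0$.

Each move enlarges the circuit by a polynomial factor. We end with a circuit of polynomial size whose restriction to a product of spheres has the value of the game as a critical value. Let $K$ be the set of its critical values. It is finite by the semialgebraic Sard theorem [5, Theorem 9.6.2]. The Lagrange equations give its $\Sigma_1$ definition. ∎

We call the elements of $K$ *tangency values*.

**Remark 3.2** For $\min_x\max_yG(x,y)$, criticality of (3.4) in $x$ implies $0\in\operatorname{co}\{\nabla_xG(x,y_j)\}+\mathbb Rx$. This is the relation behind the extended tangency variety of [14]. In the definition of $K$, however, the scenarios $y_j$ with nonzero weight need only be critical points with a common value. They need not be global maximizers. This relaxation removes the universal quantifier and keeps the set of values finite.

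**Theorem 3.2** *Let a $\Sigma_k$ formula $\Theta(t)$ define a set with finite infimum $\alpha$, and let $\delta=2^{-2^q}$. In time polynomial in $q$ and the length of $\Theta$, one can compute a $\Sigma_1$ formula defining a finite set $K$ with $\operatorname{dist}(\alpha,K)\le\delta$.*

**Proof** Take $V$ from Lemma 3.1 and put

$$\alpha(R):=\min\{t\mid\|(t,x)\|\le R,\ V(t,x)\le0\},\tag{3.5}$$

$$\alpha(R,\beta):=\min_{\|(t,x)\|\le R}\big[t+\beta\max\{V(t,x),0\}\big],$$

where $\min\emptyset=+\infty$. Then $\alpha(R)\to\alpha$ as $R\to\infty$. By compactness, $\alpha(R,\beta)\to\alpha(R)$ as $\beta\to\infty$.

The set of $R$ with $|\alpha(R)-\alpha|\le\delta/2$ has a short definition and contains all large numbers. By Lemma 2.1, it contains an explicit number $R=2^{2^a}$ with $a$ polynomially bounded. Fix this $R$. The same argument gives $\beta=2^{2^b}$, with $b$ polynomially bounded, such that $|\alpha(R,\beta)-\alpha(R)|\le\delta/2$.

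The number $\alpha(R,\beta)$ is the value of a game with $k+1$ moves. Indeed, a ball is a scaled projection of a unit sphere, and $\max\{V,0\}$ is the maximum of $\sigma_1^2V$ over the unit circle. The nonnegative factor $\beta\sigma_1^2$ commutes with the inner moves. Now apply Theorem 3.1. ∎

## 4 Minimization over a finite definable set

Throughout this section, $K\subset\mathbb R$ is a finite set given by a $\Sigma_1$ formula. By Lemma 2.1, there is $N=2^\nu\ge8$, with $\nu$ polynomially bounded, such that

$$|K|\le N,\qquad K\subset[-2^N,2^N],\qquad|t-t'|\ge2^{-N}\ \text{ for distinct }t,t'\in K.$$

Binary search on the rank in $K$ would take only $\nu$ steps, but the oracle gives no evident access to ranks. We replace cardinality by a potential that counts binary strings and can therefore be estimated by hashing.

**Definition 4.1** A *probe* is an integer triple $\pi=(y,y',e)$ with $|y|,|y'|\le8N^2$ and $|e|\le2N$. We put $\chi_\pi(t):=1$ if $K$ meets $t+[y2^e,y'2^e]$, and $\chi_\pi(t):=0$ otherwise.

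The condition $\chi_\pi(t)=1$ is $\Sigma_1$, and the condition $\chi_\pi(t)=0$ is $\Pi_1$. Hence both are $\Sigma_2$. A probe *separates* two sets if $\chi_\pi$ equals $0$ on one of them and $1$ on the other.

**Lemma 4.1** *Let $a,b\in K$ be distinct, and let $\rho:=|b-a|/(8N)$. Then some probe separates $[a-\rho,a+\rho]$ and $[b-\rho,b+\rho]$.*

**Proof** Assume $\Delta:=b-a>0$ and put $\gamma:=\Delta/(2N)=4\rho$. The $N+1$ intervals

$$J_i:=a+i\Delta+[-i\gamma,i\gamma],\qquad i=0,\dots,N,$$

are pairwise disjoint, and $J_0$ meets $K$. Since $|K|\le N$, there is $i<N$ such that $J_i$ meets $K$ and $J_{i+1}$ does not.

Choose $e$ with $\rho<2^e\le2\rho$. There is an interval $I=[y2^e,y'2^e]$, with integers $y,y'$, such that

$$i\Delta+[-i\gamma-\rho,\ i\gamma+\rho]\ \subset\ I\ \subset\ i\Delta+[-i\gamma-3\rho,\ i\gamma+3\rho].$$

Here $|y|,|y'|\le N\Delta/\rho=8N^2$ and $|e|\le N+\nu+3\le2N$, so $(y,y',e)$ is a probe. If $|t-a|\le\rho$, then $t+I\supset J_i$. If $|t-b|\le\rho$, then $t+I\subset J_{i+1}$. ∎

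Put $r:=5\nu+12$ and $d:=\nu r+10$. The number of probes is at most $(17N^2)^2\cdot5N\le2^{r-1}$.

**Definition 4.2** For $A\subset K$ and a set $Z$ of probes, let

$$\theta_Z(A):=2^{-|Z|}\,\big|\{(\chi_\pi(t))_{\pi\in Z}\mid t\in A\}\big|.$$

The *potential* of $A$ is $\psi(A):=\sum_{|Z|\le d}\theta_Z(A)^r$.

Thus $\theta_Z(A)$ is the fraction of binary patterns on $Z$ that occur in $A$. It equals $1$ exactly when $A$ shatters $Z$.

**Lemma 4.2** *The potential is monotone under inclusion and has the following properties.*

(i) *For nonempty $A\subset K$, one has $1\le\psi(A)\le2N^r$.*

(ii) *If a probe separates nonempty sets $A,B\subset K$, then $\psi(A)+\psi(B)\le(1+2^{-8})\psi(A\cup B)$.*

(iii) *If $|A|=1$, then $\psi(A)<1.7$. If $|A|\ge2$, then $\psi(A)>1.9$.*

**Proof** Monotonicity is clear.

(i) The empty set of probes contributes $1$. The sets of size $j$ contribute at most

$$2^{(r-1)j}(N2^{-j})^r=N^r2^{-j}.\tag{4.1}$$

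Summing over $j$ gives the upper bound.

(ii) Let $\pi$ separate $A$ and $B$. Write $\sum^*$ for summation over the sets $Z$ with $\pi\notin Z$ and $|Z|<d$. For such $Z$,

$$\theta_Z(A\cup B)\ge\max\{\theta_Z(A),\theta_Z(B)\},$$

$$\theta_{Z\cup\{\pi\}}(A\cup B)=\tfrac12\big(\theta_Z(A)+\theta_Z(B)\big)\ge\min\{\theta_Z(A),\theta_Z(B)\}.$$

Therefore $\psi(A\cup B)\ge\sum^*\big(\theta_Z(A)^r+\theta_Z(B)^r\big)$.

On the other hand, $\theta_{Z\cup\{\pi\}}(A)=\theta_Z(A)/2$. By (4.1), the sets of size $d$ contribute at most $2^{-10}$. Hence

$$\psi(A)\le(1+2^{-r})\sum\nolimits^*\theta_Z(A)^r+2^{-10},$$

and likewise for $B$. Add these two inequalities, and use $r\ge9$ and $\psi(A\cup B)\ge1$.

(iii) A singleton has potential at most $(1+2^{-r})^{2^{r-1}}\le\exp(1/2)<1.7$. Two distinct points are separated by a probe, by Lemma 4.1. By (i) and (ii), a set containing both has potential at least $2/(1+2^{-8})>1.9$. ∎

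Let $X(A)$ be the set of tuples $(Z,v_1,\dots,v_r)$ with $|Z|\le d$ and $v_i\in\{0,1\}^d$, such that the first $|Z|$ bits of each $v_i$ equal $(\chi_\pi(t_i))_{\pi\in Z}$ for some $t_i\in A$. We encode $Z$ as an increasing list padded to a fixed length. Then $X(A)\subset\{0,1\}^\ell$ with $\ell$ polynomially bounded, the map $X$ is monotone under inclusion, and

$$|X(A)|=2^{rd}\psi(A).\tag{4.2}$$

**Theorem 4.1** *Let $k\ge2$. Given a $\Sigma_1$ formula defining a finite set $K\subset\mathbb R$ and a $\Sigma_k$ formula defining a nonempty set $C\subset K$, one can compute with a $\Sigma_k$ oracle a $\Sigma_2$ formula defining the singleton $\{\min C\}$. For $k=2$, the algorithm is randomized, makes no error and runs in expected polynomial time. For $k\ge3$, it is deterministic and runs in polynomial time.*

**Proof** Write $a:=\min C$.

*Step 1: Cuts and rounds.* A *cut* is a pair $(p,e)$, where $p\in K$ is its *center* and $e\in[-N,N+1]$ is an integer. Its *cells* are the intervals

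$$p+[y2^{e'},(y+1)2^{e'}]$$

with integers $e-1\le e'\le N$ and $|y|\le32N$, where we require $|y|>8N$ if $e'\ge e$.

Every $t\in K$ lies in a cell. Indeed, take the least $e'\ge e-1$ with $|t-p|\le32N2^{e'}$, and put $y:=\lfloor(t-p)2^{-e'}\rfloor$. If $e'\ge e$, minimality gives $|y|\ge16N$.

Suppose that $p$ has a $\Sigma_2$ definition. Then $a\le p+y2^{e'}$ is a $\Sigma_k$ sentence, since it says that some element of $C$ satisfies this inequality. The same holds for the strict inequality. Binary search on $e'$ and then on $y$ finds a cell containing $a$ with $O(\nu)$ queries.

The algorithm keeps a number $M$ and a set $W\ni a$, which is the intersection of $K$ with an interval. Initially $M=2N^r$ and $W=K$. While $M\ge1.9$, it performs a round: it constructs a cut, finds a cell $I$ containing $a$, and replaces $(W,M)$ by $(W\cap I,\,0.995M)$. There are $O(\nu r)$ rounds.

Call the cut *good* if $\psi(W\cap I)\le0.995M$ for all of its cells $I$. If every cut is good, then $\psi(W)\le M$ throughout. At the end, $W=\{a\}$ by Lemma 4.2(iii).

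*Step 2: A random cut is good.* Assume $\psi(W)\le M$. Choose $j$ with

$$2^{rd}M/16<2^j\le2^{rd}M/8,$$

and draw $T\ge4\nu$ random affine maps $g_i:\mathbb F_2^\ell\to\mathbb F_2^j$. Say that $A\subset K$ is *accepted* if $g$ hits $X(A)$. Acceptance is monotone under inclusion.

There are at most $N^2$ nonempty intersections $A$ of $K$ with intervals. By (4.2) and Lemma 2.3(i), with probability at least $1-N^2\exp(-T/8)$ all of them satisfy

$$A\text{ accepted}\ \Rightarrow\ \psi(A)>M/64,\qquad A\text{ not accepted}\ \Rightarrow\ \psi(A)<M/2.\tag{4.3}$$

Put $W(t,e):=W\cap[t-2^e,t+2^e]$. If $W$ is accepted, find by binary search the least $e\in[-N,N+1]$ for which

$$H:=\{t\in W\mid W(t,e)\text{ is accepted}\}$$

is nonempty. If $W$ is not accepted, put $e:=N+1$ and $H:=W$.

Next we single out a point of $H$ by the usual halving argument. While $|H|\ge2$, find by prefix search a probe that is not constant on $H$. One exists by Lemma 4.1. Prescribe its value by a fair coin toss, and restrict $H$ accordingly. The set stays nonempty, and with probability at least $1/2$ its size drops to at most half. After at most $T$ tosses it is a singleton $\{p\}$, except with probability at most $\exp(-T/8)$. In the exceptional case, abort the run.

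We claim that, under (4.3), every cell $I$ of the cut $(p,e)$ satisfies

$$\psi(W\cap I)\le0.99M.\tag{4.4}$$

This is clear if $W$ is not accepted or $W\cap I=\emptyset$. Otherwise, put $B:=W\cap I$, choose $b\in B$, and let $2^{e'}$ be the length of $I$.

*Case 1: $e'=e-1$.* If $e=-N$, then $B$ is a singleton, and $\psi(B)<1.7<0.99M$. If $e>-N$, then $B\subset W(b,e-1)$. The latter set is not accepted, by minimality of $e$. Hence $\psi(B)<M/2$.

*Case 2: $e'\ge e$.* The set $A:=W(p,e)$ is accepted, so $\psi(A)>M/64$. The sets $A$ and $B$ lie within distance $2^{e'}$ of $p$ and $b$, respectively, and $|b-p|\ge8N2^{e'}$. By Lemma 4.1, a probe separates them. Since $A\cup B\subset W$, Lemma 4.2(ii) gives

$$\psi(B)\le(1+2^{-8})M-M/64<0.99M.$$

This proves (4.4).

*Step 3: The queries have polynomial length.* Treat the centers $p_1,\dots,p_l$ chosen so far as free variables. Then $t\in W$ is a $\Sigma_1$ condition: it says that $t\in K$ and imposes $l$ pairs of inequalities.

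Let $A$ be $W$, or $W(t,e)$, or the intersection of $W$ with a cell. Membership of a given string in $X(A)$ asks for $r$ points of $A$ with prescribed probe values, so it is $\Sigma_2$. By Lemma 2.2, acceptance of $A$ is also $\Sigma_2$. Hence all questions asked in Step 2 are $\Sigma_2$.

The next center is defined by a $\Sigma_2$ formula $\eta_{l+1}(p_1,\dots,p_{l+1})$, whose length is polynomial in the input length and $l$. This formula refers to the earlier centers only as variables and contains no copy of $\eta_1,\dots,\eta_l$. To form a query, we conjoin the formulas $\eta_i$ once and quantify the centers existentially. Thus lengths add over the rounds and remain polynomial. In the same way, $W$ has a $\Sigma_2$ definition of polynomial length without parameters.

*Step 4: The case $k=2$.* Choose a polynomially bounded $T$ so that the failure probabilities of all rounds sum to at most $1/2$. At the end, ask whether $W$ has two distinct elements. If it does not, output its definition. If it does, or if the run was aborted, start again.

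Since $a\in W$ for all random choices, the output is always correct. The expected number of runs is at most two.

*Step 5: The case $k\ge3$.* We search for a cut together with a certificate that it is good. A cut from Step 2 is described by a string of polynomial length. The string records $g$, the integer $e$, which definition of $H$ was used, and at most $T$ probes with their prescribed values. Every string of this format defines a subset of $W$ by a $\Sigma_2$ formula.

Choose a polynomially bounded integer $s$ such that $T':=\ell s+2\nu+1$ satisfies $(4T')^{1/s}\le1.005$. Put $Q:=(0.99\cdot2^{rd}M)^s$, and choose $j'$ with $2Q\le2^{j'}<4Q$. We look for such a string and for affine maps $g'=(g'_1,\dots,g'_{T'})$ from $\mathbb F_2^{\ell s}$ to $\mathbb F_2^{j'}$ with two properties:

(a) the string defines exactly one point $p$;

(b) for every cell $I$ of $(p,e)$, the tuple $g'$ isolates the Cartesian power $X(W\cap I)^s$.

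Such a pair exists. By Step 2, some string satisfies (a) and (4.4). For this string, the sets in (b) have at most $Q$ elements, and at most $N^2$ distinct nonempty sets occur among them. By Lemma 2.3(ii), a random $g'$ isolates all of them with probability at least $1/2$.

Conversely, (b) implies $|X(W\cap I)|^s\le4T'Q$. By (4.2),

$$\psi(W\cap I)\le1.005\cdot0.99M<0.995M.$$

So every pair satisfying (a) and (b) gives a good cut.

For a given pair, (a) is the conjunction of a $\Sigma_2$ sentence and a $\Pi_2$ sentence. The negation of (b) asks for a cell $I$ and strings $z,z_1,\dots,z_{T'}\in X(W\cap I)^s$ such that $z_i\ne z$ and $g'_i(z_i)=g'_i(z)$ for all $i$. This is a $\Sigma_2$ sentence. Thus the conjunction of (a) and (b) is $\Sigma_3$, and prefix search finds a suitable pair deterministically. ∎

## 5 Solution existence for robust polynomial problems

We first treat arbitrary definable sets of objective values.

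**Theorem 5.1** *Let $k\ge2$, and let $E\subset\mathbb R$ be given by a $\Sigma_k$ formula. With a $\Sigma_k$ oracle, the following tasks can be performed in zero-error expected polynomial time if $k=2$, and in deterministic polynomial time if $k\ge3$.*

(i) *Decide whether $E$ is empty and whether it is bounded from below.*

(ii) *If $\alpha:=\inf E$ is finite and $q\ge1$ is given in unary, compute a $\Sigma_2$ definition of a number $\widehat\alpha$ with $\alpha\le\widehat\alpha\le\alpha+2^{-2^q}$.*

(iii) *Decide whether $E$ has a least element.*

(iv) *Given a second such set $E'$, decide whether $\inf E\le\inf E'$.*

**Proof** (i) Emptiness takes one query. With $N$ from Lemma 2.1, the set $E$ is unbounded from below exactly when it contains a number smaller than $-2^N$. This takes one more query.

(ii) Put $\delta:=2^{-2^{q+1}}$. Theorem 3.2 gives a finite set $K$ containing a point $t_0$ with $|t_0-\alpha|\le\delta$. The set

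$$C:=\{t\in K\mid\exists t'\in E:\ t'\le t+2\delta\}$$

has a $\Sigma_k$ definition and contains $t_0$. Hence $\alpha-2\delta\le\min C\le\alpha+\delta$. Apply Theorem 4.1 and put $\widehat\alpha:=\min C+2\delta$. The claim follows because $3\delta\le2^{-2^q}$.

(iii) By (i), we may assume that $\alpha$ is finite. Take $V$ from Lemma 3.1, and let $\alpha(R)$ be as in (3.5). The set

$$\{R\mid\exists x:\ \|(\alpha,x)\|\le R,\ V(\alpha,x)\le0\}$$

has a short definition. It contains all large numbers if $\alpha\in E$, and it is empty otherwise. Lemma 2.1 therefore gives an explicit $R_0=2^{2^a}$, with $a$ polynomially bounded, such that

$$\alpha\in E\iff\alpha(R_0)=\alpha.$$

The set $\{\alpha,\alpha(R_0)\}\cap\mathbb R$ also has a short definition. Lemma 2.1 gives an explicit, polynomially bounded $q$ such that either $\alpha(R_0)=\alpha$ or $\alpha(R_0)>\alpha+2^{-2^q}$. Compute $\widehat\alpha$ by (ii) for this $q$. Then $\alpha\in E$ if and only if

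$$\exists(t,x):\quad\|(t,x)\|\le R_0,\quad V(t,x)\le0,\quad t\le\widehat\alpha.$$

This is a $\Sigma_k$ sentence, because the gate values of the payoff can be quantified in the last block.

(iv) By (i), we may assume that both infima $\alpha,\alpha'$ are finite. By Lemma 2.1, choose $\varepsilon=2^{-2^q}$ such that they are either equal or more than $2\varepsilon$ apart. Then $\alpha\le\alpha'$ if and only if $\widehat\alpha\le\widehat\alpha'+\varepsilon$. ∎

The next theorem gives the corresponding lower bound.

**Theorem 5.2** *For every $k\ge1$, deciding whether a subset of $\mathbb R$ given by a $\Sigma_k$ formula has a least element is $\mathsf P^{\Sigma_k\mathbb R}$-hard under polynomial-time many-one reductions. This holds even for nonempty sets that are bounded from below.*

**Proof** Fix a clocked polynomial-time machine with a $\Sigma_k$ oracle, and an input. We may assume that the machine asks exactly $l$ queries, whatever answers it receives.

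For $b\in\{0,1\}^l$, run the machine with answers $b_1,\dots,b_l$, and put $v(b):=\sum_i2^{l-i}b_i$. Let $\Phi_b(t)$ be the conjunction of all queries answered with $1$ in this run and of the inequality

$$t\ge-v(b)\ \text{ if the run accepts},\qquad t>-v(b)\ \text{ if it rejects}.$$

By Lemma 2.2, a $\Sigma_k$ definition of $E:=\{t\mid\exists b\ \Phi_b(t)\}$ can be computed in polynomial time. The set $E$ is bounded from below, and taking $b=0$ shows that it is nonempty.

Let $b^*$ be the sequence of correct answers. If $v(b)>v(b^*)$, then at the first position where the two sequences differ, $b$ answers a false query with $1$. So $\Phi_b$ is unsatisfiable. Hence $\inf E=-v(b^*)$, and this number belongs to $E$ exactly when the correct run accepts. ∎

We can now classify the problems from the introduction.

**Theorem 5.3** *For integer polynomial data, the following statements hold.*

(i) *Deciding whether (P) has an optimal solution is $\mathsf P^{\exists\forall\mathbb R}$-hard and lies in $\mathsf{ZPP}^{\exists\forall\mathbb R}$. It is equivalent to feasibility of (P) under zero-error randomized polynomial-time Turing reductions.*

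(ii) *Deciding whether (AP) has an optimal solution is $\mathsf P^{\exists\forall\exists\mathbb R}$-complete. It is equivalent to feasibility of (AP) under deterministic polynomial-time Turing reductions.*

(iii) *Deciding whether a linear function attains its infimum under quadratic constraints without uncertainty is $\mathsf P^{\exists\mathbb R}$-hard.*

*The hardness statements hold under many-one reductions, for feasible instances of bounded degree whose objective is linear, free of uncertainty and bounded from below.*

**Proof** Nonemptiness and boundedness of the uncertainty sets are expressed by a $\Sigma_2$ sentence, so the standing assumptions can be checked with one query.

For (P), let $E$ be the set of $t$ for which some feasible $x$ satisfies $f(x,\tau)\le t$ for all $\tau\in\mathcal T$. This set has a $\Sigma_2$ definition. It has a least element exactly when (P) has an optimal solution. The analogous set for (AP) has a $\Sigma_3$ definition. Theorem 5.1(iii) gives the upper bounds.

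By Remark 3.1, each oracle query is a feasibility test for the model in question. Conversely, feasibility is solution existence with $f=0$.

For hardness, take the set $E$ from Theorem 5.2, with $k=2,3,1$ for (i), (ii), (iii), respectively. Apply Lemma 3.1 and consider

$$\min_{t,x}\{t\mid V(t,x)\le0\}.$$

Its set of feasible objective values is $E$. By Remark 3.1, it can be written as an instance of the required form. ∎

**Remark 5.1**

(i) Suppose that, for some $\varepsilon>0$, some language decidable in time $2^{O(n)}$ requires circuits with $\exists\forall\mathbb R$ oracle gates of size $2^{\varepsilon n}$ at all large input lengths $n$. Then $\mathsf{ZPP}^{\exists\forall\mathbb R}=\mathsf P^{\exists\forall\mathbb R}$ by [15]. Under this hypothesis, Theorem 5.3(i) is also a completeness result.

(ii) Unless $\exists\forall\mathbb R=\forall\exists\mathbb R$, no single $\Sigma_2$ or $\Pi_2$ sentence computable in polynomial time characterizes solution existence for (P). Indeed, the problem is hard for both classes. By contrast, the sufficient condition of robust properness at a sublevel in [14] is a $\Pi_2$ condition for rational levels and problems bounded from below. It says that a sublevel set is bounded, and Lemma 2.1 supplies the radius.

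(iii) Theorem 5.1 uses only the quantifier structure. With $k=2$ it also covers polynomial problems with unbounded or decision-dependent uncertainty sets, and optimistic bilevel programs. With $k=3$ it covers pessimistic bilevel programs.

The following example shows why doubly exponential accuracy enters the proof.

**Example 5.1** Let $\mathcal T$ be the unit disc, and let

$$f(x,\tau):=\tau_1x_1+\tau_2x_2-x_1+x_3(1-x_2).$$

Let $\Omega$ impose $x_2^2=x_2$ and $x_3=\sigma2^{-2^l}$, where $\sigma\in\{-1,1\}$ is fixed. The second condition takes $O(l)$ quadratic equations in auxiliary variables. The robust objective is

$$\sqrt{x_1^2+x_2^2}-x_1+x_3(1-x_2).$$

On the branch $x_2=1$, its infimum is $0$ and is not attained. On the branch $x_2=0$, its minimum is $x_3$. Hence an optimal solution exists exactly when $\sigma=-1$, although the optimal values of the two instances differ by only $2^{-2^l}$. In both instances every nonempty sublevel set is unbounded, so properness does not distinguish them.

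## 6 Conclusions

For integer polynomial data, solution existence in robust optimization reduces to polynomially many feasibility tests of polynomial size within the same model. The reduction uses random bits for (P) and is deterministic for (AP). The lower bounds match exactly for (AP), and up to randomization for (P). These results concern worst-case complexity, and we have not tried to make the polynomial bounds small.

Two questions remain open. The first is whether the random bits can be removed for (P) without a hardness hypothesis. The second is whether solution existence without uncertainty lies in $\mathsf{ZPP}^{\exists\mathbb R}$. Our search does not settle this, because the condition $\chi_\pi(t)=0$ needs a universal quantifier, which a robust constraint can express and an existential query cannot express directly.
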